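# On M-stationarity along continuous selections of equilibria under a determinant condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Outrata and Červinka (2009) derived M-stationarity conditions for programs constrained by a strongly regular variational inequality with smooth data over a convex polyhedron. We replace strong regularity by a weaker determinant condition and require optimality only along one continuous selection of the solution map. For complementarity problems, our condition asks merely that certain principal minors be nonzero, and it is also necessary for the underlying coderivative estimate to hold for all data. The equilibrium constraint need not satisfy a calmness or Guignard condition. The objective may be Lipschitz, and calm state constraints are admitted. For a smooth objective, a convex control set and no state constraints, a nonzero topological index can replace the selection.

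**Keywords:** mathematical program with equilibrium constraints, implicit programming, M-stationarity, continuous selection, coderivative, topological degree.

## 1. Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$
\text{minimize } f(x,y)\quad\text{subject to}\quad y\in S(x),\quad x\in\omega,\quad y\in\Xi, \tag{1}
$$

with a locally Lipschitz objective $f$, closed sets $\omega\subset\mathbb R^n$, $\Xi\subset\mathbb R^m$, and the solution map

$$
S(x):=\{y\in\mathbb R^m\mid 0\in F(x,y)+N_\Gamma(y)\}. \tag{2}
$$

Throughout, $F$ is continuously differentiable and $\Gamma$ is a convex polyhedron. At a feasible reference pair $(\hat x,\hat y)$ we put

$$
\hat F:=F(\hat x,\hat y),\quad A:=\nabla_yF(\hat x,\hat y),\quad B:=\nabla_xF(\hat x,\hat y),\quad K:=T_\Gamma(\hat y)\cap\hat F^\perp .
$$

Suppose that $f$ is smooth, $\Xi=\mathbb R^m$, and the strong regularity condition (SRC) of Robinson (1980) holds. Outrata and Červinka (2009), Theorem 3, proved that a local solution is then *M-stationary*: there is a pair $(u,b)$ such that

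$$
0\in\xi-B^\top b+N_\omega(\hat x),\qquad 0=\gamma+u-A^\top b,\qquad (u,b)\in N_{\operatorname{Gph}N_K}(0,0), \tag{3}
$$

where $(\xi,\gamma)=\nabla f(\hat x,\hat y)$. SRC serves two purposes in their proof. It supplies a constraint qualification, and it ensures the *implicit programming hypothesis* (ImP-hypothesis), that is, $S$ has a single-valued Lipschitz localization. For the implicit programming approach in general, see Luo, Pang and Ralph (1996) and Outrata, Kočvara and Zowe (1998).

Without SRC, M-stationarity is known under calmness of the perturbed constraint system (Ye and Ye, 1997; Gfrerer and Ye, 2017; Adam, Henrion and Outrata, 2018) and under the weaker generalized Guignard constraint qualification (Flegel, Kanzow and Outrata, 2007). The sharper conditions of Gfrerer (2019), Gfrerer and Ye (2020) and Harder (2021) also rest on a Guignard condition. In all these results the linearized MPEC has no descent direction. For bilevel programs with a nonconvex lower level, Bai, Yao, Ye and Zhang (2026), Theorem 4.4, obtain M-stationarity under assumptions that include the strong second order sufficient condition.

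Our aim is to show that the ImP-hypothesis can itself take over the role of the constraint qualification, even when the linearized MPEC has descent directions. SRC says that certain determinants, one for each face of $K$, are nonzero and have a common sign. We keep them nonzero but allow the sign to change across those inequalities of $K$ that are linearly independent of the others. Under this condition, (3) holds at every point that is optimal along a single continuous selection of $S$, provided that any state constraints are calm. Such a point need not be a local solution of (1).

The closest method is that of Harder (2020, 2021), who obtains M-multipliers as convex combinations of Lagrange multipliers of all the branches of a complementarity system, in the later paper by the Poincaré–Miranda theorem. We borrow the idea of choosing a convex combination by a topological argument. In our setting the branches need not have Lagrange multipliers. We therefore combine adjoint states, and let the selection enter the fixed point problem.

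Section 2 contains the main result, an application to bilevel programs, and examples that delimit the assumptions. Section 3 treats convex control sets when no selection around $\hat x$ is available.

We write $P_\Omega$, $d_\Omega$, $T_\Omega$ and $N_\Omega$ for the projection, the distance, the contingent cone and the limiting normal cone. Further, $G^\circ$ is the negative polar of a cone $G$, $\mathbb B$ is the unit ball, $\hat\partial$ and $\partial$ are the Fréchet and limiting subdifferentials, and $D^*$ is the limiting coderivative; see Rockafellar and Wets (1998). For a locally Lipschitz map $s$ one has $D^*s(x)(\gamma)=\partial\langle\gamma,s\rangle(x)$. A multifunction $M$ is *calm* at $(0,\hat x)$ if, for some $L$, one has $d_{M(0)}(x)\le L\|q\|$ for all $(q,x)\in\operatorname{Gph}M$ near $(0,\hat x)$.

For a face $\Phi$ of a convex polyhedral cone, let the columns of $Q_\Phi$ be an orthonormal basis of $\operatorname{span}\Phi$, and put

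$$
\Delta(\Phi):=\det(Q_\Phi^\top AQ_\Phi),\qquad \Delta(\{0\}):=1 .
$$

We use three known facts. For the first two see Dontchev and Rockafellar (1996), and for the third see Robinson (1992).

**(F1)** Near any of its points $(y,y^*)$, the set $\operatorname{Gph}N_\Gamma$ coincides with $(y,y^*)+\operatorname{Gph}N_{K'}$, where $K'=T_\Gamma(y)\cap(y^*)^\perp$.

**(F2)** $N_{\operatorname{Gph}N_K}(0,0)$ is the union of the sets $G^\circ\times G$, where $G=\Phi_1-\Phi_2$ and $\Phi_2\subset\Phi_1$ are faces of $K$.

**(F3)** For a convex polyhedral cone $G$, the inclusion $c\in Av+N_G(v)$ has exactly one solution for each $c$ if and only if $\Delta$ has the same nonzero sign on all faces of $G$. The same criterion applies to $A^\top$. For $G=K$ it is equivalent to SRC.

## 2. Optimality conditions along a continuous selection

For $J\subset\{1,\dots,r\}$, let $\mathbb R^J$ be the subspace of vectors in $\mathbb R^r$ that vanish outside $J$, and let $\mathbb R^J_+:=\mathbb R^J\cap\mathbb R^r_+$. We say that the *branchwise regularity condition* (BRC) holds at $(\hat x,\hat y)$ if, possibly after a linear change of the state variable,

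$$
K=K_0\times\mathbb R^r_+\qquad(0\le r\le m),
$$

and, for each fixed $J$, the numbers $\Delta(H\times\mathbb R^J_+)$ have the same nonzero sign for all faces $H$ of $K_0$. The sign may depend on $J$ arbitrarily.

A change of variable $y=Wy'$, $F'=W^\top F$ preserves the signs of $\Delta$. It also preserves (3), with $b=Wb'$ and $u'=W^\top u$. We therefore assume in the proofs that it has been carried out. Every inequality of $K$ whose normal is outside the span of the other constraint normals can be split off in this way as a factor $\mathbb R_+$.

There are two extreme cases.

- For $r=0$, BRC is SRC. Thus SRC implies BRC for every polyhedron.
- If $K_0$ is a subspace, BRC says only that $\Delta(\Phi)\ne0$ for all faces $\Phi$ of $K$. This case covers mixed complementarity problems and all polyhedra with linearly independent active constraints. For $K=\mathbb R^m_+$, SRC requires all principal minors of $A$ to be positive, whereas BRC requires them to be nonzero, which is true of almost every matrix.

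Under BRC, each face $\Phi$ and each $\gamma\in\mathbb R^m$ determine a unique *adjoint state* $p\in\operatorname{span}\Phi$ with $\gamma-A^\top p\perp\Phi$. Let $C(\gamma)$ be the convex hull of these finitely many vectors. We also use the normal map

$$
\Psi(z):=AP_K(z)+z-P_K(z).
$$

Everything below depends on the following construction.

**LEMMA 1** *Let BRC hold and let $\gamma\in\mathbb R^m$. There are a nonempty convex polytope $C\subset C(\gamma)$, a closed-graph multifunction $D[\mathbb R^m\rightrightarrows C]$ with nonempty convex values, and a continuous map $\zeta[C\to\mathbb R^m]$ with the following property. If $b\in C$ and $z\in\mathbb R^m$ satisfy $b\in D(z-\zeta(b))$, then*

$$
\langle\gamma,P_K(z)\rangle-\langle b,\Psi(z)\rangle\le0, \tag{4}
$$

*and equality in (4) implies that $(A^\top b-\gamma,\,b)\in N_{\operatorname{Gph}N_K}(0,0)$.*

*Proof.* Write vectors as $b=(b_0,b_1,\dots,b_r)$ with $b_0\in\mathbb R^{m-r}$, and associate with each $b$ the vector $u:=A^\top b-\gamma$.

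*Construction of $D$.* For a face $\Phi=H\times\mathbb R^J_+$ of $K$, put $G:=H\times\mathbb R^J$. By BRC, $\Delta$ has the same nonzero sign on all faces of $G$. By (F3), the inclusion $\gamma\in A^\top b+N_G(b)$ has a solution $b^\Phi$. This solution lies in the relative interior of a face of $G$, and that face has the same span as some face of $K$. Hence $b^\Phi$ is an adjoint state. Since $N_G(b^\Phi)\subset G^\circ$, we have

$$
b_0^\Phi\in H,\qquad -u_0^\Phi\in H^\circ,\qquad u_i^\Phi=0\ \ (i\in J),\qquad b_i^\Phi=0\ \ (i\notin J). \tag{5}
$$

Let $C$ be the convex hull of all $b^\Phi$, and define

$$
D(\eta):=\operatorname{conv}\{b^\Phi\mid P_K(\eta)\in\Phi\subset(\eta-P_K(\eta))^\perp\}.
$$

The face $K\cap(\eta-P_K(\eta))^\perp$ qualifies, so $D(\eta)\neq\emptyset$. There are finitely many faces, and each qualifies on a closed set of vectors $\eta$. Thus $D$ has a closed graph.

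Let $b\in D(\eta)$, and put $e:=P_{K_0}(\eta_0)$, $e^*:=\eta_0-e$. Since $u$ is affine in $b$, (5) gives

$$
b_0\in K_0\cap(e^*)^\perp,\quad \langle u_0,e\rangle\ge0,\quad u_i=0\ \text{ if }\eta_i>0,\quad b_i=0\ \text{ if }\eta_i<0 . \tag{6}
$$

*Construction of $\zeta$.* For $b\in C$, let $H(b_0)$ be the smallest face of $K_0$ containing $b_0$. For a face $H$ of $K_0$, let $\delta_H$ be the distance to the union of those faces of $K_0$ that do not contain $H$, with $\delta_H\equiv1$ if there are none. Then $\delta_H(b_0)>0$ if and only if $H\subset H(b_0)$. Put

$$
\zeta_0(b):=\sum_H\delta_H(b_0)P_H(u_0),\qquad
\zeta_i(b):=\begin{cases}0&\text{if }u_i<0<b_i,\\ u_i|b_i|&\text{otherwise,}\end{cases}\quad i=1,\dots,r.
$$

The map $\zeta$ is continuous, and $\zeta_0(b)\in H(b_0)$.

*Proof of (4).* Let $z=\eta+\zeta(b)$ with $b\in D(\eta)$. The left-hand side of (4) equals

$$
-\langle u,P_K(z)\rangle-\langle b,z-P_K(z)\rangle=\ell_0+\ell_1+\dots+\ell_r,
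$$

where the terms correspond to the factors of $K$.

By (6), $H(b_0)\subset K_0\cap(e^*)^\perp$. Hence $e+\zeta_0(b)$ belongs to $K_0$ and is orthogonal to $e^*\in K_0^\circ$, so that $P_{K_0}(z_0)=e+\zeta_0(b)$. Using (6) once more, we get

$$
\ell_0=-\langle u_0,e+\zeta_0(b)\rangle-\langle b_0,e^*\rangle\le-\sum_H\delta_H(b_0)\|P_H(u_0)\|^2\le0 .
$$

If $\ell_0=0$, then $u_0\in H(b_0)^\circ$.

For $i\ge1$ we have $\ell_i=-u_i\max\{z_i,0\}-b_i\min\{z_i,0\}$. If $\eta_i\ne0$, then (6) gives $u_ib_i=0$, $z_i=\eta_i$ and $\ell_i=0$. If $\eta_i=0$, then $z_i=\zeta_i(b)$, and

$$
\ell_i=\begin{cases}-u_i^2|b_i|&\text{if }u_i>0,\\ -|u_i|\,b_i^2&\text{if }u_i<0,\ b_i<0,\\ 0&\text{otherwise.}\end{cases}
$$

In all cases $\ell_i\le0$, which proves (4). Moreover, $\ell_i=0$ implies $u_ib_i=0$ or $u_i<0<b_i$. This means that $(u_i,b_i)\in G_i^\circ\times G_i$ for one of the cones $G_i=\{0\}$, $\mathbb R_+$ or $\mathbb R$.

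Equality in (4) therefore gives $(u,b)\in G^\circ\times G$ with $G=H(b_0)\times G_1\times\dots\times G_r$. This cone is a difference of nested faces of $K$, so (F2) completes the proof. ∎

**LEMMA 2** *Under BRC there are finitely many $C^1$ maps $y_\Phi$, with $y_\Phi(\hat x)=\hat y$, such that every $(x,y)\in\operatorname{Gph}S$ near $(\hat x,\hat y)$ satisfies $y=y_\Phi(x)$ for some $\Phi$.*

*Proof.* By (F1), near the reference pair we have

$$
y\in S(x)\iff \hat F-F(x,y)\in N_K(y-\hat y). \tag{7}
$$

If $y-\hat y$ lies in the relative interior of the face $\Phi$, then $y=\hat y+Q_\Phi w$ and $Q_\Phi^\top\big(F(x,\hat y+Q_\Phi w)-\hat F\big)=0$. Since $\Delta(\Phi)\ne0$, the implicit function theorem applies. ∎

By a *continuous selection* we mean a continuous map $s$, defined on a neighborhood of $\hat x$, with $s(x)\in S(x)$ and $s(\hat x)=\hat y$.

**THEOREM 1** *Let BRC hold at $(\hat x,\hat y)$ and let $s$ be a continuous selection. Then $s$ is Lipschitz near $\hat x$, and for every $\gamma\in\mathbb R^m$,*

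$$
D^*s(\hat x)(\gamma)\subset\{-B^\top b\mid b\in C(\gamma),\ (A^\top b-\gamma,\,b)\in N_{\operatorname{Gph}N_K}(0,0)\}. \tag{8}
$$

*Proof.* By Lemma 2, $s$ is piecewise $C^1$ near $\hat x$. Hence it is locally Lipschitz and directionally differentiable there (Scholtes, 2012, Section 4.1).

First let $x^*\in\hat\partial\langle\gamma,s\rangle(\hat x)$. The map $v(d):=s'(\hat x;d)$ is continuous and satisfies $\langle\gamma,v(d)\rangle\ge\langle x^*,d\rangle$. Since $\operatorname{Gph}N_K$ is a closed cone, (7) gives $-Bd-Av(d)\in N_K(v(d))$. For $z(d):=v(d)-Av(d)-Bd$ we thus have

$$
P_K(z(d))=v(d),\qquad \Psi(z(d))=-Bd .
$$

Take $C$, $D$ and $\zeta$ from Lemma 1. By Kakutani's theorem, the multifunction

$$
b\mapsto D\big(z(x^*+B^\top b)-\zeta(b)\big)
$$

has a fixed point $b\in C$. With $d:=x^*+B^\top b$, inequality (4) yields

$$
0\ge\langle\gamma,v(d)\rangle+\langle b,Bd\rangle\ge\langle x^*+B^\top b,d\rangle=\|d\|^2 .
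$$

Hence $x^*=-B^\top b$ and equality holds in (4). By Lemma 1, $x^*$ belongs to the right-hand side of (8).

Now let $x^*\in D^*s(\hat x)(\gamma)$. Choose $x_k\to\hat x$ and $x_k^*\to x^*$ with $x_k^*\in\hat\partial\langle\gamma,s\rangle(x_k)$. Denote by $A_k$, $B_k$ and $K_k$ the Jacobians and the critical cone at $(x_k,s(x_k))$. By (F1), for large $k$,

$$
K_k=T_K(v_k)\cap(v_k^*)^\perp=\Phi_1-\Phi_2,\qquad v_k:=s(x_k)-\hat y,\quad v_k^*:=\hat F-F(x_k,s(x_k)).
$$

Here $\Phi_1=K\cap(v_k^*)^\perp$, and $\Phi_2$ is the smallest face of $K$ containing $v_k$. Passing to a subsequence, we may assume that the faces $\Phi_j=H_j\times\mathbb R^{J_j}_+$ do not depend on $k$.

The cone

$$
K_k=(H_1-H_2)\times\big(\mathbb R^{J_2}+\mathbb R_+^{J_1\setminus J_2}\big)
$$

again has the product form required in BRC, with one factor $\mathbb R_+$ for each index in $J_1\setminus J_2$. Its faces are the cones $\Phi-\Phi_2$, where $\Phi$ is a face of $K$ with $\Phi_2\subset\Phi\subset\Phi_1$, and $\operatorname{span}(\Phi-\Phi_2)=\operatorname{span}\Phi$. Since $A_k\to A$, BRC holds at $(x_k,s(x_k))$ for large $k$. Differences of nested faces of $K_k$ are also differences of nested faces of $K$.

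The first part of the proof and (F2) therefore give vectors $b_k$ with

$$
x_k^*=-B_k^\top b_k,\qquad (A_k^\top b_k-\gamma,\,b_k)\in N_{\operatorname{Gph}N_K}(0,0).
$$

Each $b_k$ is a convex combination of adjoint states formed with $A_k$, and these converge to adjoint states formed with $A$. Thus a subsequence of $b_k$ converges to some $b\in C(\gamma)$, and (8) follows in the limit. ∎

Clarke's calculus for piecewise smooth maps already gives $x^*=-B^\top b$ with some $b\in C(\gamma)$. The new part of (8) is the normal cone inclusion. It leads to our main result, which concerns the implicit program

$$
\text{minimize } f(x,s(x))\quad\text{subject to}\quad x\in\omega,\quad s(x)\in\Xi . \tag{9}
$$

**THEOREM 2** *Let $s$ be a continuous selection and let $\hat x$ be a local solution of (9). Assume that*

*(i) BRC holds at $(\hat x,\hat y)$;*

*(ii) the map $q\mapsto\{x\in\omega\mid s(x)-q\in\Xi\}$ is calm at $(0,\hat x)$, which is automatic if $\Xi=\mathbb R^m$.*

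*Then there are $(\xi,\gamma)\in\partial f(\hat x,\hat y)+\{0\}\times N_\Xi(\hat y)$ and $(u,b)$, with $b\in C(\gamma)$, that satisfy (3).*

*Proof.* By Theorem 1, $s$ is Lipschitz near $\hat x$. By (ii), the distance from a point $x\in\omega$ near $\hat x$ to the feasible set of (9) is at most a constant multiple of $d_\Xi(s(x))$. Hence, for large $R$, the point $\hat x$ locally minimizes $g(x,s(x))$ over $\omega$, where $g(x,y):=f(x,y)+Rd_\Xi(y)$. This is the exact penalization of Outrata and Červinka (2009), Proposition 3.

The sum and chain rules (Rockafellar and Wets, 1998, Corollary 10.9 and Theorem 10.49) give

$$
0\in\xi+D^*s(\hat x)(\gamma)+N_\omega(\hat x)
$$

for some $(\xi,\gamma)\in\partial g(\hat x,\hat y)\subset\partial f(\hat x,\hat y)+\{0\}\times N_\Xi(\hat y)$. Now apply (8). ∎

**REMARK 1** A local solution of (1) solves (9) locally for every continuous selection. SRC implies both BRC and the existence of such a selection. Theorem 2 thus contains Theorem 3 of Outrata and Červinka (2009), including nonconvex sets $\omega$ and linearly dependent inequalities. In their Remark 1, these authors raise the case of Hölder localizations of $S$, for which they would need an additional qualification condition. Under BRC such a localization is Lipschitz, and that condition is unnecessary.

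The first example satisfies the ImP-hypothesis but lies outside the theory based on the Guignard condition.

**EXAMPLE 1** Let $\omega=\mathbb R$, $\Xi=\mathbb R^3$, $\Gamma=\mathbb R^3_+$, and

$$
f=6y_1-3y_2-\tfrac12x,\qquad F=\big(y_1+2y_2-x,\ \ 2y_1+y_2-x,\ \ -y_3-(y_1-y_2)^2\big).
$$

The third complementarity condition forces $y_3=0$ and $y_1=y_2$. Hence $S(x)=\{\frac13\max\{x,0\}(1,1,0)\}$, the reduced objective is $|x|/2$, and the origin solves (1).

The principal minors of $A$ are $1,1,-1,-3,-1,-1,3$, so BRC holds and SRC fails. The direction $d=1$, $v=(0,1,0)$ satisfies $0\in Bd+Av+N_K(v)$, and the derivative of $f$ along it is $-7/2$. Thus the generalized Guignard condition fails, and so does calmness of the perturbed generalized equation. Theorem 2 applies nevertheless, and (3) holds with $b=(\frac12,0,0)$ and $u=(-\frac{11}2,4,0)$.

Optimality along one selection is the natural situation in bilevel programming, where the follower does not choose among all Karush–Kuhn–Tucker (KKT) points.

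**COROLLARY 1** *Let $\varphi$ and $q=(q_1,\dots,q_l)$ be of class $C^2$. Let $s$ be continuous near $\hat x$, with $s(x)$ a local minimizer of $\varphi(x,\cdot)$ subject to $q(x,\cdot)\le0$. Suppose that $\hat x$ locally minimizes $f(x,s(x))$ over $\omega$, and put $\hat y=s(\hat x)$ and $\mathcal L=\varphi+\langle\lambda,q\rangle$. Assume that*

*(i) the active gradients $\nabla_yq_i(\hat x,\hat y)$ are linearly independent, with Lagrange multiplier $\hat\lambda$;*

*(ii) for every set $J$ of active indices containing $\{i\mid\hat\lambda_i>0\}$, the quadratic form $\nabla^2_{yy}\mathcal L$ is nondegenerate on $\{v\mid\langle\nabla_yq_i,v\rangle=0,\ i\in J\}$.*

*Then there are $(\xi,\gamma)\in\partial f(\hat x,\hat y)$ and vectors $p,w$ such that, with all derivatives taken at $(\hat x,\hat y,\hat\lambda)$ and $\nu:=\nabla_yq\,p$,*

$$
0\in\xi-(\nabla_x\nabla_y\mathcal L)^\top p+\nabla_xq^\top w+N_\omega(\hat x),\qquad 0=\gamma-\nabla^2_{yy}\mathcal L\,p+\nabla_yq^\top w .
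$$

*Moreover, $w_i=0$ if $q_i(\hat x,\hat y)<0$, and $\nu_i=0$ if $\hat\lambda_i>0$. For the remaining indices, $w_i\nu_i=0$ or $\nu_i<0<w_i$.*

*Proof.* The KKT system has the form (2) with the state $(y,\lambda)$, $F=(\nabla_y\mathcal L,-q)$ and $\Gamma=\mathbb R^m\times\mathbb R^l_+$. By (i), the multiplier of $s(x)$ exists and is continuous in $x$ near $\hat x$. This gives a continuous selection. The critical cone is the product of a subspace and an orthant. The numbers $\Delta(\Phi)$ are the determinants of the matrices

$$
\begin{pmatrix}\nabla^2_{yy}\mathcal L&\nabla_yq_J^\top\\-\nabla_yq_J&0\end{pmatrix},
$$

which are nonsingular by (i) and (ii). Theorem 2, with $b=(p,w)$ and $u=(0,\nu)$, gives the assertion. ∎

**EXAMPLE 2** Let the follower minimize $\frac12(y_1+y_2)^2+y_1y_2-\langle c(x),y\rangle$ over $\mathbb R^2_+$. The Hessian is indefinite, with principal minors $1,1,-3$. A global minimizer is $\max\{c_i(x),0\}e_i$, where $i$ is an index of a largest component of $c(x)$.

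(a) Let $c(x)=(3x,2x)$, $\omega=\mathbb R$ and $f=y_1-y_2-x$. The global minimizer is unique and continuous in $x$, and the origin solves the bilevel program. The origin is not a local solution of the KKT reformulation, because $y=(0,2x)$ is a KKT point with $f=-3x$ for $x>0$. Corollary 1 still applies.

(b) Let $c(x)=x$, $\omega=\mathbb R^2$ and $f=y_1+y_2-\frac12(x_1+x_2)$. The origin again solves the bilevel program. However, the two equations in (3) force $u=b=(\frac12,\frac12)$, which violates (F2). Every selection of global minimizers is continuous at the origin but jumps across the ray $x_1=x_2>0$. So continuity at $\hat x$ alone does not suffice in Theorem 2.

We now examine how far BRC could be weakened. First, no determinant may vanish.

**PROPOSITION 1** *Let $K$ be a convex polyhedral cone and let $A$ satisfy $\Delta(\Phi)=0$ for some face $\Phi$ of $K$. Then there is a polynomial map $F$, with $F(0,0)=0$ and $\nabla_yF(0,0)=A$, such that (2) with $\Gamma=K$ has a Lipschitz selection $s$ for which $D^*s(0)(\gamma)$ is not contained in the range of $B^\top$ for some $\gamma$.*

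*Proof.* Take $0\ne k\in\operatorname{span}\Phi$ with $Ak\perp\Phi$. The cone $K^\circ\cap\Phi^\perp$ spans $\Phi^\perp$. We can therefore choose $v$ and $v^*$ such that

$$
v+\tau k\in\Phi,\qquad v^*-\tau Ak\in K^\circ\cap\Phi^\perp\qquad\text{for all }|\tau|\le1 .
$$

For $x\in\mathbb R$, put $F(x,y):=Ay-x^2(Av+v^*)$ and $s(x):=x^2\big(v+\sin(1/x)\,k\big)$, with $s(0):=0$. Then

$$
-F(x,s(x))=x^2\big(v^*-\sin(1/x)Ak\big)\in N_K(s(x)).
$$

The map $s$ is Lipschitz near $0$, and $\|k\|^2\in D^*s(0)(k)$, whereas $B=0$. ∎

Consequently, when $K$ is the product of a subspace and an orthant, an estimate of the form (8) holds for all $F$ with the given Jacobian $A$ and all continuous selections *if and only if* BRC holds.

For linearly dependent inequalities, nonzero determinants are not enough. The next example shows that the sign requirement on $K_0$ cannot be omitted from Theorem 2.

**EXAMPLE 3** Let $\Gamma=K\subset\mathbb R^3$ be the cone generated by the five vectors

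$$
v^\pm=(1,\pm2,0),\qquad w^\pm=(1,\pm1,1),\qquad w^0=(1,0,-6).
$$

Its facets have the inner normals $a^\pm=(2,\mp1,-1)$, $a^0=(1,0,-1)$ and $c^\pm=(6,\mp3,1)$. Let $\omega=\mathbb R$, $\Xi=\mathbb R^3$, and

$$
F_3=x-y_2+y_3,\qquad F_2=-\tfrac1{12}y_2,\qquad F_1=\tfrac14(y_1-3F_3),\qquad f=y_3+6F_1+9F_3 .
$$

For each face $\Phi$, the conditions $y\in\operatorname{span}\Phi$ and $F(x,y)\perp\Phi$ define a line. Table 1 lists a generator of each line.

Table 1. The lines associated with the faces of $K$

| Row | $\Phi$ | $x$ | $y$ | $F$ | $f$ |
|---|---|---|---|---|---|
| 1 | $\{0\}$ | $4$ | $0$ | $(-3,0,4)$ | $18$ |
| 2 | cone$\{v^\pm\}$ | $-2\pm36$ | $18v^\pm$ | $\frac14(9a^\pm+c^\pm)$ | $18$ |
| 3 | cone$\{v^\pm,w^\pm\}$ | $1\pm12$ | $7v^\pm-2w^\pm$ | $a^\pm$ | $1$ |
| 4 | $K$ | $-1$ | $(0,0,1)$ | $0$ | $1$ |
| 5 | cone$\{w^\pm\}$ | $-20\pm12$ | $12w^\pm$ | $a^\pm+7a^0$ | $-6$ |
| 6 | cone$\{w^+,w^-\}$ | $-2$ | $\frac12(w^++w^-)$ | $a^0$ | $-2$ |
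| 7 | cone$\{v^\pm,w^0\}$ | $55\pm36$ | $18v^\pm+9w^0$ | $c^\pm$ | $-9$ |
| 8 | cone$\{w^0\}$ | $163$ | $27w^0$ | $\frac12(c^++c^-)$ | $-117$ |

Since $x\ne0$ in every row, all $\Delta(\Phi)$ are nonzero. The two rays generated by row 2 form the graph of a continuous selection, and $\hat x=0$ solves the corresponding program (9).

Suppose that (3) holds with $(u,b)\in G^\circ\times G$ and $G=\Phi_1-\Phi_2$. Then $f=\langle b,F\rangle-\langle u,y\rangle$ identically, so

$$
f\ge0\quad\text{whenever}\quad y\in G,\ \ -F\in G^\circ. \tag{10}
$$

If a face from rows 5–8 lies between $\Phi_2$ and $\Phi_1$, its generator contradicts (10). If $\Phi_1=\Phi_2$ is in rows 1–4, the negative of its generator does. The only remaining pairs $(\Phi_2,\Phi_1)$ come from rows $(1,2)$, $(2,3)$ and $(3,4)$. They are excluded by the negatives of the generators in rows 1, 3 and 4, respectively. Hence (3) has no solution.

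## 3. Optimality conditions without ImP-hypothesis

Under BRC, the normal map $\Psi$ vanishes only at the origin. Its Brouwer degree on $\mathbb B$ with respect to $0$ is therefore defined, and we call it the *index* of the equilibrium. It is a standard tool in stability theory; see Gowda and Pang (1994) and Facchinei and Pang (2003). For generic $c$, the index is the sum of the signs of $\Delta(\Phi)$ over the solutions $v$ of $c\in Av+N_K(v)$, where $\Phi$ is the smallest face containing $v$. Under SRC it equals $\pm1$.

**THEOREM 3** *Let $(\hat x,\hat y)$ be a local solution of (1), where $f$ is continuously differentiable, $\omega$ is convex and $\Xi=\mathbb R^m$. Assume BRC and one of the following conditions:*

*(a) the index is nonzero;*

*(b) there is a continuous map $s$, defined on a neighborhood of $\hat x$ relative to $\omega$, with $s(x)\in S(x)$ and $s(\hat x)=\hat y$.*

*Then (3) holds with $(\xi,\gamma)=\nabla f(\hat x,\hat y)$ and some $b\in C(\gamma)$.*

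*Proof.* Take $C$, $D$ and $\zeta$ from Lemma 1. For $b\in C$ and $t>0$ put

$$
d(b):=P_{T_\omega(\hat x)}(B^\top b-\xi),\qquad x_t(b):=P_\omega(\hat x+td(b)),
$$

$$
\Psi_t(b,z):=t^{-1}\big[F(x_t(b),\hat y+tP_K(z))-\hat F\big]+z-P_K(z).
$$

Since $\omega$ is convex and $d(C)$ is a compact set of tangent vectors, $x_t(b)=\hat x+td(b)+o(t)$ uniformly on $C$. Hence $\Psi_t(b,z)\to\Psi(z)+Bd(b)$ as $t\downarrow0$, uniformly for $b\in C$ and bounded $z$.

We claim that for small $t$ there are $b_t\in C$ and uniformly bounded $z_t$ such that

$$
\Psi_t(b_t,z_t)=0,\qquad d_{\operatorname{Gph}D}\big(z_t-\zeta(b_t),\,b_t\big)\le t . \tag{11}
$$

In case (a), there is $c>0$ with $\|\Psi(\eta)\|\ge c\|\eta\|$ for all $\eta$. As $\Psi$ is Lipschitz, there is also $L$ with

$$
\|\Psi(\eta+\zeta(b))+Bd(b)-\Psi(\eta)\|\le L\qquad\text{for all }\eta\in\mathbb R^m,\ b\in C .
$$

Fix $\rho>(L+1)/c$. The multifunction $D$ is upper semicontinuous and convex-valued. By the approximate selection theorem (Aubin and Cellina, 1984, Section 1.12), there is a continuous map $\beta_t[\rho\mathbb B\to C]$ whose graph lies within distance $t$ of $\operatorname{Gph}D$. For small $t$, the map

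$$
\eta\mapsto\Psi_t\big(\beta_t(\eta),\,\eta+\zeta(\beta_t(\eta))\big)
$$

differs from $\Psi$ on $\rho\mathbb B$ by at most $L+1<c\rho$. It thus has the same nonzero degree, and so it has a zero $\eta_t$. The vectors $b_t:=\beta_t(\eta_t)$ and $z_t:=\eta_t+\zeta(b_t)$ satisfy (11).

In case (b), put

$$
Z_t(b):=t^{-1}\big[s(x_t(b))-\hat y+\hat F-F\big(x_t(b),s(x_t(b))\big)\big].
$$

For small $t$ these maps are continuous, and they are uniformly bounded by Lemma 2. By (7), $\Psi_t(b,Z_t(b))=0$. Kakutani's theorem gives $b_t\in D(Z_t(b_t)-\zeta(b_t))$, and (11) holds with $z_t:=Z_t(b_t)$. This proves the claim.

By (7) and (11), the pairs $(x_t(b_t),\hat y+tP_K(z_t))$ are feasible in (1) for small $t$. Let $(b,z)$ be a cluster point of $(b_t,z_t)$ as $t\downarrow0$, and let $d:=d(b)$. From (11) and local optimality we obtain

$$
b\in D(z-\zeta(b)),\qquad \Psi(z)=-Bd,\qquad \langle\xi,d\rangle+\langle\gamma,P_K(z)\rangle\ge0 .
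$$

Now (4) yields

$$
0\ge\langle\gamma,P_K(z)\rangle+\langle b,Bd\rangle\ge\langle B^\top b-\xi,d\rangle=\|d\|^2 .
$$

Thus $d=0$, which means that $B^\top b-\xi\in N_\omega(\hat x)$. Equality holds in (4), and Lemma 1 gives the remaining relations in (3). ∎

**EXAMPLE 4** Let $\Gamma=\mathbb R^3_+$, $F(0,0)=0$ and

$$
A=\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}.
$$

The principal minors of orders one, two and three are $-1$, $-3$ and $27$. For $c=-(1,1,1)$, the solutions of $c\in Av+N_K(v)$ are $0,e_1,e_2,e_3$, and all are strictly complementary. The index is therefore $1-3=-2$. So BRC and condition (a) hold at the origin for every $F$ with this partial Jacobian, however the control enters.

The Guignard condition can fail here too. Take $F=Ay+(-x^2,x,x)$, $\omega=\mathbb R_+$ and $f=y_2+y_3-x$. Then $S(x)=\{xe_2,xe_3\}$ for $0\le x<1$, and the origin is a local solution. The linearized MPEC has the descent direction $d=1$, $v=0$. Conditions (3) hold with $b=(0,-1,0)$ and $u=(-2,0,-3)$.

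## Conclusion

Under BRC, optimality along one continuous selection of equilibria implies M-stationarity, and only the state constraints need a qualification condition. For complementarity problems this replaces the sign conditions of strong regularity by the mere nonvanishing of the same determinants, which is the exact condition for our coderivative estimate. For smooth objectives, convex control sets and no state constraints, a nonzero index can replace the selection.

Two questions remain open. If no inequality of the critical cone is independent of the others, BRC reduces to SRC. Example 3 shows that some condition beyond nonzero determinants is then needed, but it does not identify the weakest one. We also do not know whether Theorem 3 extends to nonconvex control sets with the limiting normal cone.
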